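# The Expected Cost of Two-Process Test-and-Set Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tromp and Vitányi implemented two-process wait-free test-and-set in 11 expected accesses against an adaptive adversary, with a reset of one access. We lower 11 to 7, keeping the one-access reset and using two 10-bit single-writer single-reader registers. We also prove lower bounds against this adversary, valid for any number of atomic read/write registers of any size. If reset takes one access, then either process can be forced to make 6 expected accesses, and a variant of our algorithm attains 6 for one process. The worst-case expected numbers of writes of the two processes always sum to at least 7. Hence 7 accesses is the optimal common bound among algorithms that, like Tromp and Vitányi's and ours, follow every write of a test-and-set by a read.

## 1. Introduction

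A test-and-set object lets competing processes find out which of them came first. Even for two processes it has no deterministic wait-free implementation from read/write registers [12]. Tromp and Vitányi [14] gave a randomized one from two 4-valued registers, in which a test-and-set takes at most 11 expected accesses and a reset takes one. They described it as optimal or close to optimal. We ask how far the number 11 can be lowered.

**Model:** As in [14], the processes share atomic registers and flip private coins. The answers must be correct in every execution. An adaptive adversary chooses the schedule, and sees each coin before its owner can act on it.

**Complexity Measures:** We write $T_i$ for the worst-case expected number of accesses in a test-and-set by process $P_i$ ($i=0,1$), and $W_i$ for the worst-case expected number of writes.

**Related Work:** The two-process object is a component of the $n$-process algorithms in [1, 2, 9]; see [3] for a recent account. We know of no published improvement on 11 for the resettable object. Giakkoupis and Woelfel [9] showed that an oblivious adversary can make one of two processes take $t$ steps with probability at least $4^{-t}$. The adaptive-adversary bounds for consensus in [4, 6] are asymptotic in $n$. These results do not determine the constant for two processes.

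Our algorithm uses the racing round numbers of Chor, Israeli and Li [7] and Aspnes and Herlihy [5], and the neutral state of [14]. It recycles tags in the manner of bounded time-stamps [11]. Our lower bounds use the classical fact that two pending writes either commute or overwrite each other [8, 12]. What we add to it is a pair of potential functions precise enough to give exact constants.

**Present Results:** We give an implementation from two 10-bit single-writer single-reader registers, with a one-access reset, in which $T_0,T_1\le7$ and $W_0,W_1\le 7/2$. A variant has $T_0\le6$ and $T_1\le8$ (Theorem 5.7). For every wait-free implementation from atomic registers, multi-writer ones included, we prove:

- $T_i\ge5$ for each $i$, and $T_i\ge6$ if reset is a single access (Theorem 6.3). Each bound can be attained for one process, the first by a one-shot object (Section 7).
- $W_i\ge3$ for each $i$, and $W_0+W_1\ge7$. If every write of a test-and-set is followed by a read, then $\max(T_0,T_1)\ge7$ (Theorem 6.6).

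One gap remains. With a one-access reset and no restriction on the order of accesses, we show only that the optimal value of $\max(T_0,T_1)$ lies between 6 and 7. Our algorithm also has costs that [14] avoids: its registers are larger, it uses the process indices, and an uncontended operation takes 4 accesses.

## 2. Preliminaries

### 2.1 Registers and Processes

An *access* is an atomic read or write of one register. The local state of a process determines its next access. After the access, the process draws a new local state from a distribution that depends on the old one and on the value read, if any. An operation starts with its first access and returns with its last.

A system *state* consists of the local states and the register contents. The lower bounds allow countably many registers, values and local states. If the initial local states are random, we condition on them. Only executions whose finite prefixes have positive probability are considered.

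### 2.2 Adversary and Complexity

The adversary picks the next process from the entire history, including the current local states. The number $T_i$ is the supremum of the expected number of accesses in one test-and-set by $P_i$. It is taken over all adversaries and all reachable states in which $P_i$ may start that operation. The number $W_i$ is defined likewise for writes. An implementation is *wait-free* if every operation has a finite bound of this kind.

## 3. Test-and-Set Specification

The object is either *free* or *held* by one process, and initially it is free. A process that does not hold it may execute test-and-set. If the object is free, the process *wins*: it returns 0 and now holds the object. Otherwise it *loses* and returns 1. The holder may execute reset, which frees the object.

An implementation must be linearizable [10]. That is, the finished operations, and possibly some unfinished ones, can be assigned points within their intervals at which they obey this specification. In a *one-shot* object each process executes at most one test-and-set, and there is no reset.

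## 4. Algorithm

Process $P_i$ writes $R_i$ and reads $R_{1-i}$. A test-and-set proceeds in rounds $r=0,1,2,\dots$, each consisting of a write and a read. A register contains:

- the *tag* $t$ of its owner's latest test-and-set;
- a round number $r$, or the mark `rst`;
- a *preference* $v\in\{0,1\}$ for the winner, which matters only in rounds $r\ge1$;
- a *verdict* $(a,w)$, which names the other process's operation with tag $a$ and tells it that $P_w$ won.

Initially all tags, including those in verdicts, are 0, and both registers are marked `rst`. Local variables persist between operations. For now round numbers are unbounded, and a fresh tag is one never used before.

The algorithm has a parameter $f:\{1,2,\dots\}\to\{0,1\}$. We call $P_{f(r)}$ the *flipper* of round $r$.

```
test_and_set:
1  t := fresh tag;  r := 0
2  repeat
3     write R_i := (t, r, v, a, w)
4     read (t', s, u, a', w') := R_{1-i}
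5     if a' = t then finish(w')
6     if s = rst then (s, u) := (-1, i)
7     else if t' = a then (s, u) := (-1, w)
8     apply the matching rule below
9     r := r + 1

reset:
   write R_i := (t, rst, v, a, w)
```

Here `finish(z)` ends the operation, returning 0 if $z=i$ and 1 otherwise. To *decide* $z$ is to set $(a,w):=(t',z)$ and then execute `finish(z)`. Rule R0 applies in round 0, and the others in rounds $r\ge1$.

- **R0.** If $s=0$, set $v$ by a fair coin. Otherwise set $v:=u$.
- **R1.** If $s>r$, or if $s=r$ and $u=v$, decide $u$.
- **R2.** If $s=r$ and $u\ne v$, the flipper sets $v$ by a fair coin, while the other process sets $v:=u$.
- **R3.** If $s<r$, decide $v$ in each of three cases: $s\le r-2$; or $i=f(r)$; or $s=r-1\ge1$ and $u$ is the preference that $P_i$ itself wrote in round $r-1$. Otherwise keep $v$.

In a conflict one process yields while the other flips a coin. The adversary must settle whether the yielding process sees the conflict before that coin is flipped. So the chance of further conflict halves every two accesses, where [14] needs four. Verdicts prevent the adversary from matching one slow operation against many fast ones until the coins suit it.

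## 5. Proof of Correctness

We pair up overlapping test-and-set operations. Paired operations will agree on a winner, and an unpaired operation will simply observe whether the object is free. We then count rounds and bound the registers.

If a test-and-set starts while the other process is running a test-and-set that has no partner, the two become *partners*. A running operation is *settled* if its partner has finished. By considering the moment at which the later of two operations starts, we get:

> (O) If two test-and-sets are running at the same time, then they are partners or the earlier one is settled.

The *winner* of two partners is the value $z$ with which the first of them finishes. The winner of an operation that finishes without a partner is the value with which it finishes.

**Lemma 5.1.** *A running operation is named by the other process's local verdict if and only if it is settled. In that case the verdict gives its winner.*

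*Proof.* Use induction on the execution. Let $A$ be running and unsettled, and let a test-and-set $B$ of the other process finish.

If $B$ is not the partner of $A$, then by (O) it is settled, and was so before $A$ started. The writes of $A$ therefore carry a verdict on $B$. So $B$ finishes in line 5 and makes no verdict.

If $B$ is the partner of $A$, then $B$ has never been named. So it finishes by deciding some $z$, and records the verdict $z$ on $A$. While $A$ runs, later test-and-sets of $B$'s process obtain $(-1,z)$ in line 7. They can only decide $z$ and repeat the same verdict. ∎

Thus lines 5–7 have no effect when an operation reads a value written by its partner. If it reads a later value, it finishes in line 5 with the winner.

**Lemma 5.2.** *Partners that both finish do so with the same value.*

*Proof.* Let $A$ finish first, deciding $z$ in round $r$ after reading round $s\ge0$ of its partner $B$. We may assume that all further reads of $B$ find the last write of $A$, since a later write makes $B$ finish with $z$.

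Suppose $A$ used R1. Then $B$ has written preference $z$ in round $s\ge r$. Every read of $B$ from round $s$ on finds either a lower round or the same round with preference $z$. So $B$ keeps $z$ and can decide only $z$.

Suppose $A$ used R3, so that its register shows round $r$ and preference $z$. If $B$ still performs a read in one of the rounds $1,\dots,r-1$, it decides $z$ by R1. This covers $s\le r-2$. Otherwise $s=r-1$ and $B$ enters round $r$. If $A$ is the flipper of that round, $B$ decides or adopts $z$. If not, both wrote the same preference in round $r-1$. Neither changed it, so it is $z$, and $B$ decides $z$. After round $r$ only R3 applies to $B$. ∎

**Lemma 5.3.** *Let $A$ be a running test-and-set that has no partner so far. Each of its reads finds either* `rst` *or a value written by a test-and-set $D$ whose winner $z$ is already defined. In the latter case $(s,u)=(\pm1,z)$ after line 7. If $A$ has no partner at its second read, it then decides the preference it took in round 0.*

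*Proof.* Again use induction on the execution. Since $A$ has no partner, the other process has started no test-and-set since $A$ started. Line 5 does not apply, by Lemma 5.1. Suppose $A$ reads a value written by $D$.

If $D$ has a partner, that partner precedes $A$, and its last read found a value of $D$. It therefore decided and left a verdict naming $D$. All later verdicts so far also name $D$, so line 7 applies. If $D$ has no partner, then it has finished by (O), and by induction its register shows round 1 and preference $z$.

It remains to check that every verdict made so far on $D$ gives $z$. For the partner of $D$ this is Lemma 5.2. An operation with a different partner, whose last read finds $D$, finishes in line 5 and makes no verdict. An operation without a partner, whose last read finds $D$, found $D$ at both reads and decided $z$ by induction.

Finally, the second read of $A$ gives $s=-1$, or gives $s=1$ and the same $u$ as the first. So $A$ decides its preference by R3 or R1. ∎

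**Theorem 5.4.** *The algorithm is linearizable.*

*Proof.* Place a reset at its write. Place two partners at the moment the first of them finishes, with the operation of the winning process first. Place an operation that finishes without a partner at its first read. Omit the remaining unfinished operations.

When two partners are placed, neither process holds the object. Their answers are therefore correct by Lemma 5.2.

Now consider an unpaired operation of $P_i$. By Lemma 5.3, all operations that $P_{1-i}$ has started have already been placed. So $P_{1-i}$ holds the object exactly when its register is not marked `rst` and its latest test-and-set has winner $1-i$. By the same lemma, this is exactly when $P_i$ loses. ∎

**Lemma 5.5.** *The expected number of rounds in a test-and-set by $P_i$ is at most*
$$3+\sum_{k:\,f(k)\ne i}2^{-k}.$$

*Proof.* Call round $r\ge1$ *split* if the operation and its partner both write in round $r$, with different preferences. Let $K\ge1$ be the first round that is not split. If there is never a partner, then $K=1$ and there are two rounds. Otherwise, by Lemma 5.3, both operations perform their reads of rounds $r\ge1$ after becoming partners.

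The flipper of round $K$ finishes by round $K$, since R2 does not apply to it. If the other process reaches round $K+1$, it finishes there by R3 or line 5. Counting round 0, the operation thus has at most
$$N(K)=K+1+[f(K)\ne i]$$
rounds, where the bracket is 1 or 0 according as the condition holds.

Consider the later of the two reads in round 0. The other operation has already fixed its preference for round 1, and cannot yet have applied R2. The reader finishes, copies that preference, or flips a coin. So round 1 is split with probability at most $1/2$.

Round $r+1$ can be split only if the flipper of round $r$ applies R2. When it does, the other operation has only one possible preference for round $r+1$. This is clear if that operation has already read in round $r$. If it has not, it will either adopt the flipper's round-$r$ preference, or find a later write and finish. So, given the past, round $r+1$ is split with probability at most $1/2$.

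Hence $\Pr(K>k)\le2^{-k}$. Since $N$ is nondecreasing, $\mathbf E N(K)\le\sum_{k\ge1}2^{-k}N(k)$, which is the stated bound. ∎

**Lemma 5.6.** *If $f$ is constant on $r\ge2$, then 700 values per register suffice.*

*Proof.* An operation passes round $r\ge1$ only after reading $s\ge r-1$. The rounds of partners therefore differ by at most 2. We can store rounds 0 and 1 exactly and higher rounds modulo 5. Together with `rst` and the preferences, this gives $2+2\cdot6=14$ combinations.

Five tags suffice, as follows. Each process keeps a set $H$, initially empty. Whenever its verdict changes to name a different operation, it sets $H$ to the tags of its own current and previous test-and-sets. At the end of each test-and-set it chooses its next tag outside $H\cup\{t,a'\}$. Its first tag is nonzero.

We show by induction that all comparisons have the same results as with unbounded tags. Each comparison is between a verdict and the latest operation of the process to which it refers. Let $D_0,D_1,\dots$ be the test-and-sets of $P_i$, where $D_0$ stands for the initial value. Suppose a local or written verdict still names $D_m$ after $D_{k+1}$ starts, with $m\le k$. We must show that $D_{k+1}$ avoids the tag of $D_m$.

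This is clear for $m=k$. If $m<k$, the verdict was made before $D_{m+1}$ started. If $R_{1-i}$ names $D_m$ at the last read of $D_k$, its tag is avoided as $a'$. Otherwise the verdict was made by an operation $A$, and $P_{1-i}$ did not write between the end of $A$ and that read.

In this case $D_{m+1}$ has no partner and makes a verdict on $A$. Let $D_l$, with $l\le m+1$, be the first operation to do so. If $l<m$, then $A$ would have found that verdict together with the tag of $D_m$, and would have finished in line 5. So $l\in\{m,m+1\}$. Then $D_l$ put the tag of $D_m$ into $H$, and $H$ has not changed since.

The total is $14\cdot5\cdot(5\cdot2)=700$ values. ∎

**Theorem 5.7.** *Two 10-bit single-writer single-reader atomic registers implement test-and-set with a one-access reset and $T_0,T_1\le7$, $W_0,W_1\le7/2$. They also implement it with $T_0\le6$, $T_1\le8$, $W_0\le3$, $W_1\le4$.*

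*Proof.* Use Theorem 5.4 and Lemmas 5.5 and 5.6. For the first claim take $f(1)=1$ and $f(r)=0$ for $r\ge2$. For the second take $f\equiv0$. ∎

## 6. Lower Bounds

The plan is to attach a signed weight to what each process would do if it ran alone. The adversary runs the opponent until a single write is about to change the sign. It can then reach either sign, and one of the two choices is expensive.

### 6.1 Elections

An *election* consists of two wait-free programs $p,q$ and a start state. Each program returns an *outcome* $\pm1$, and the outcomes are equal whenever both return. Two test-and-sets from the initial state form an election, in which $+1$ means that $p$ wins. All states below are reachable in the election at hand.

The *view* of a process is its local state together with the contents of all registers. A view is *determined with outcome* $\sigma$ if the process, running alone from it, always returns $\sigma$. Running alone preserves this property. If one process has returned $\sigma$, then the view of the other is determined with outcome $\sigma$.

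A process is *ready* if its next access is a write, and *done* if it has returned. A *move* is a write followed by reads until the process is again ready or done. A state is *stable* if each process is ready or done. A stable state is *opposed* if its two views are determined with opposite outcomes. Both processes are then ready. For two test-and-sets from the initial state, an opposed state is reached by letting each process perform its initial reads.

For a bounded function $h$ on ready and done views, let $\hat h(x)$ be the expectation of $h$ after a move from $x$. Let $b$ be the expected outcome of $q$ running alone. It is a function of the view of $q$, and $\hat b=b$.

Suppose both processes are ready, with views $x$ and $y$. Let $x'$ be the view of $p$ after the pending write of $q$, and $y'$ the view of $q$ after the pending write of $p$. A move of $p$ leaves $q$ with view $y'$, and a move of $q$ leaves $p$ with view $x'$.

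If the writes go to different registers, there is also a *joint move*: both writes, followed by the reads of both moves. The resulting views are independent, and are distributed as after moves from $x'$ and $y'$. If the writes go to the same register, moves from $x$ and $x'$ have the same distribution, and so do moves from $y$ and $y'$. Consequently:

> (J) If $\hat h(x)\ne\hat h(x')$ or $\hat h(y)\ne\hat h(y')$ for some $h$, then the joint move is available.

Fix a cost, either accesses or writes. Let $V_p(C)$ be the supremum, over adversaries, of the expected remaining cost of $p$ from state $C$. Define $V_q$ likewise. For any initial piece of schedule, $V_p(C)$ is at least the expected cost to $p$ of that piece plus the expectation of $V_p$ afterwards.

**Induction principle.** When proving uniformly bounded lower bounds on these values, we may assume them in all *later* states, meaning those reached after at least one more write.

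To justify this, define $V_p^{(n)}$ and $V_q^{(n)}$ by paying an extra bonus $B$ if at least $n$ further writes occur in total. Take $B$ larger than all the claimed bounds, so that they hold for $n\le0$. A piece of schedule with $k$ writes replaces $n$ by $n-k$, so our arguments are inductions on $n$. By wait-freedom and Markov's inequality, $V_p^{(n)}(C)\to V_p(C)$, and likewise for $q$. We suppress $n$ from now on.

**Lemma 6.1.** *Let $h$ be a bounded function on the ready and done views of $p$ that, on determined views, is nonzero and has the sign of the outcome. Assume $V_p\ge\kappa-hb$ in all later stable states. Let $p$ be ready in the stable state $C$, with view $x$. Suppose that, whatever $q$ does first, the next move of $p$ has expected cost at least $m\ge0$, and its solo run to the end has expected cost at least $\kappa-m$. If $\sigma=\pm1$ and $\sigma\hat h(x)\ge0$, then*
$$V_p(C)\ge\kappa-m\sigma b(C).$$

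*Proof.* Let $q$ move repeatedly. Stop when it is done, or when its next write would make $\sigma\hat h$ negative at the view of $p$. A solo run of $q$ that returns $-\sigma$ makes this quantity negative. So the second kind of stop has probability $\pi\ge(1-\sigma b(C))/2$.

At such a stop the current views satisfy $\sigma\hat h(x)\ge0>\sigma\hat h(x')$, and (J) applies. A move of $p$ and a joint move give, respectively,
$$V_p\ge m+\kappa-\hat h(x)\,b(y')\quad\text{and}\quad V_p\ge m+\kappa-\hat h(x')\,b(y').$$
One of these is at least $\kappa+m$. At the first kind of stop, running $p$ alone costs at least $\kappa-m$. Hence $V_p(C)\ge\kappa-m+2m\pi\ge\kappa-m\sigma b(C)$. ∎

### 6.2 Accesses of One Process

In this subsection the cost is the number of accesses.

Call a view of $p$ *blind* if $p$ can, with positive probability, return some outcome $\sigma$ without another read. Done views are blind. In any state with such a view we have $b=\sigma$, because $p$ can still return $\sigma$ after $q$ has run to completion. In particular $\sigma$ is unique.

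Give blind views weight $\omega=4$. Give any other ready view weight $\omega=1+\rho$, where $\rho$ is the probability that the pending write is directly followed by a read. Blindness and $\rho$ depend only on the local state.

Consider the functions $\lambda$ from ready and done views to $\{-1,+1\}$ that equal the outcome on blind views and on determined views. They form a complete lattice. Put $h=\omega\lambda$, and replace $\lambda$ by $\operatorname{sgn}\hat h$ on all views that are not blind, with $\operatorname{sgn}0=+1$. This is a monotone map of the lattice to itself. Every monotone self-map of a complete lattice has a fixed point [13]. Fix one, with its function $h$.

**Lemma 6.2.** *In every stable state, $V_p\ge4-hb$. In every opposed state, $V_p\ge5$.*

*Proof.* At a blind view the bound is 0. At any other view the next move has expected cost at least $1+\rho$. A complete run must contain a read, so its expected cost is at least $2\rho+3(1-\rho)=4-(1+\rho)$. Apply Lemma 6.1 with $\kappa=4$, $m=1+\rho$ and $\sigma=\lambda(x)$. In an opposed state, $hb\le-1$. ∎

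**Theorem 6.3.** *Every wait-free implementation of two-process test-and-set from atomic registers, even a one-shot one, has $T_0,T_1\ge5$. If it has a reset consisting of one access, then $T_0,T_1\ge6$.*

*Proof.* Let $p$ be either process. The first claim follows from Lemma 6.2.

For the second, let $q$ first win the object alone. Now give $p$ one test-and-set, and give $q$ a reset followed by a test-and-set. By linearizability exactly one of these two test-and-sets wins, so this is an election. The view of $p$ is determined with outcome $-1$ before the reset and with outcome $+1$ after it. In particular the reset is a write.

Suppose the first access of $p$ is a read. Let $q$ make one move, and then let $p$ perform its initial reads. The state is now opposed, and the total cost is at least $1+5$.

Suppose instead that it is a write. Run $p$ for as long as it writes. Its view is still determined with outcome $-1$. The same writes and local transitions could have occurred after the reset, giving a view determined with outcome $+1$. So $p$ has not returned, and it has not written to the register used by the reset. Thus $p$ is about to read, and executing the reset now would give it that second view.

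Let $\beta$ be the current value of $b$.

- If $\beta\ge0$, let $p$ read until it is ready or done. Then $h<0$ and $b=\beta$.
- If $\beta<0$, let $q$ move first, and then let $p$ read until it is ready or done. Then $h>0$, while $b$ is independent of $h$ and has expectation $\beta$.

In both cases $\mathbf E[hb]\le0$, and $p$ has already made a write and a read. By Lemma 6.2 the total is at least $2+4$. ∎

### 6.3 Writes of Both Processes

From now on the cost is the number of writes, so a move costs 1. Put $V=V_p+V_q$. The two terms may come from different adversaries.

Let $L$ be the number of moves in a solo run from a given view. Put $\varphi(\xi)=\xi/2$ for $|\xi|\le2$, and $\varphi(\xi)=2\operatorname{sgn}\xi$ otherwise. Consider the functions $g$ from the ready and done views of both processes to $[-4,4]$ that satisfy
$$\sigma g\ge4\,\mathbf E\,2^{-L}\quad\text{on views determined with outcome }\sigma. \tag{1}$$
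In particular $g=4\sigma$ on done views. These functions form a complete lattice. Replacing $g$ by $\varphi(\hat g)$ on ready views is monotone. It preserves (1), because $\varphi$ is odd and $\varphi(\xi)\ge\xi/2$ on $[0,4]$. Fix a fixed point $g$.

Write $X=g(x)$, $X'=g(x')$, $\hat X=\hat g(x)$, $\hat X'=\hat g(x')$, and similarly for $y$. For a ready view, $X$ and $\hat X$ have the same sign. Moreover, either $|X|\le1$ and $\hat X=2X$, or $|X|=2$ and $|\hat X|>2$. In the latter case the next move can end with $p$ returning $\operatorname{sgn}X$. Therefore:

> (D) If both processes are ready and $X=2\sigma$, then $y'$ is determined with outcome $\sigma$.

Here and below, every statement also holds with $p$ and $q$ exchanged.

**Lemma 6.4.** *In a stable state with $|X|\le1$ we have $V_p\ge3-|X|$. In an opposed state, $V_p\ge3$.*

*Proof.* We prove along with these that $V_p\ge2-Xb/2$ in every stable state. If $p$ is done, this bound is 0.

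If $|X|\le1$, a move of $p$ gives $V_p\ge3-|\hat X|/2=3-|X|$. This is the first claim, and it implies the auxiliary bound when $Xb\ge0$.

If $p$ is ready and $X\ne0$, apply Lemma 6.1 with $h=g/2$, $\kappa=2$ and $m=1$. It gives $V_p\ge2-b\operatorname{sgn}X$. This implies the auxiliary bound when $|X|=2$ or $Xb<0$, and it gives 3 in an opposed state. ∎

**Lemma 6.5.** *The following hold in every stable state, for $\sigma=\pm1$.*

(a) *$V\ge5-XY$.*

(b) *If $q$ is ready and $\sigma Y>0$, then $V\ge4-\sigma X$.*

(c) *If $q$ is ready, $\sigma Y>0$, and $x$ is determined with outcome $-\sigma$, then $V\ge6$.*

(d) *If the state is opposed, then $V\ge7$.*

*Proof.* Assume all four statements in later states. We first record some consequences for states in which both processes are ready. Trivially $V\ge2$. When the joint move is available, (a) and independence give
$$V\ge7-\hat X'\hat Y'. \tag{2}$$
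Next,
$$\sigma Y>0\ge\sigma Y'\quad\text{implies}\quad V\ge6. \tag{3}$$
Indeed, if $\sigma X'\le0$, a move of $q$ and (a) give $V\ge6-X'\hat Y\ge6$. If $\sigma X'>0$, use (J) and (2). Finally, a move of $p$ and (b) show that
$$\sigma Y'>0\quad\text{implies}\quad V\ge5-\sigma\hat X. \tag{4}$$

*Proof of (b).* If $p$ is done, then $\sigma X=4$ and there is nothing to prove. Let $p$ be ready. If $\sigma X=2$, use $V\ge2$. If $\sigma Y'\le0$, use (3). Otherwise (4) applies. For $|X|\le1$ it gives $5-2\sigma X\ge4-\sigma X$, and for $\sigma X=-2$ it gives more than 7.

*Proof of (c).* Here $p$ is ready, since otherwise $y$ would be determined with outcome $-\sigma$. If $\sigma Y'\le0$, use (3). Otherwise a move of $p$ preserves the hypothesis of (c), and $V\ge1+6$.

*Proof of (d).* Say $X>0>Y$. If $Y'<0$, a move of $p$ and (c) give $V\ge7$. The case $X'>0$ is symmetric. Otherwise $X'\le0\le Y'$, and (J) and (2) give $V\ge7$.

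*Proof of (a).* Suppose first that a process is done, say $q$. Then $x$ is determined with the same outcome, and $XY\ge16\,\mathbf E\,2^{-L}$ by (1). Every integer $L\ge0$ satisfies $L\ge5-16\cdot2^{-L}$. So running $p$ alone proves (a).

Now let both processes be ready. Up to symmetry there are three cases.

*Case 1: $XY\ge0$ and $|X|,|Y|\le1$.* Lemma 6.4 gives $V\ge6-|X|-|Y|$. This is at least $5-XY$, because $(1-|X|)(1-|Y|)\ge0$.

*Case 2: $XY\ge0$ and $Y=2\sigma$.* If $\sigma X=2$, use $V\ge2$. If $\sigma Y'\le0$, use (3). Otherwise (4) gives $V\ge5-2\sigma X=5-XY$.

*Case 3: $X>0>Y$.* If $Y'<0$, then $X\ne2$ by (D). So (4) gives $V\ge5+2X\ge5-XY$. The case $X'>0$ is symmetric.

Otherwise $X'\le0\le Y'$, and (J) and (2) give $V\ge7$. This suffices unless $X=2$ and $Y=-2$. In that event (D) shows that $x'$ and $y'$ are determined with opposite outcomes. The joint move then leads to an opposed state, and (d) gives $V\ge2+7=5-XY$. ∎

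**Theorem 6.6.** *Every wait-free implementation of two-process test-and-set from atomic registers, even a one-shot one, satisfies*
$$W_0\ge3,\qquad W_1\ge3,\qquad W_0+W_1\ge7.$$
*If every write of a test-and-set is directly followed by a read of the same operation, then $T_0+T_1\ge14$.*

*Proof.* Apply Lemmas 6.4 and 6.5(d) to the opposed state reached by the initial reads. Under the last hypothesis, a finished operation has at least twice as many accesses as writes. ∎

These three inequalities describe the trade-off between $W_0$ and $W_1$ completely. Given $\theta\in[0,1]$, let $f$ list the digits of a binary expansion of $\theta$. With unbounded round numbers, Lemma 5.5 gives $W_0\le3+\theta$ and $W_1\le4-\theta$.

## 7. Remark on Test-and-Set Without Reset

In a one-shot object, $P_0$ can attain the bound 5 by writing twice before it reads.

Call rules R1–R3 with $f\equiv0$ a *race*. An opponent that has not yet written round 1 counts as $s=0$. The proof of Lemma 5.2, and the analysis of rounds $r\ge1$ in Lemma 5.5, apply to a race with any initial preferences. We use two races, I and II, and each write says to which it belongs.

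Process $P_0$ writes `start` and then flips a fair coin $c$. It next writes a single value that stands both for round 1 of race I with preference 0 and for round 1 of race II with preference $c$. Then it reads. If it finds $P_1$ in race II, it treats this as its first read in race II. Otherwise it wins at once if $c=0$, and treats this as its first read in race I if $c=1$.

Process $P_1$ runs race I with initial preference 1, and loses at once if it sees $c=0$ there. If its read in round 2 still finds no round of $P_0$, it enters race II instead of deciding. Its preference there is 0 if that read found `start`, and 1 otherwise.

**Theorem 7.1.** *This is a wait-free one-shot test-and-set with $T_0=5$.*

*Proof.* Suppose $P_1$ enters race II. Then the first read of $P_0$ finds either race II, or round 2 of race I with preference 1. In the latter case $P_0$ decides $c$, just as R3 prescribes in race II. So the answers are those of race II.

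Suppose $P_1$ does not enter race II. If $c=1$, the answers are those of race I. If $c=0$, only $P_0$ can win and only $P_1$ can lose. Thus the processes always agree. Since a process running alone wins, the object is linearizable. It is wait-free because each race is.

Process $P_0$ continues after its first read only through R2. If $P_1$ performed its round-2 read before `start` was written, this requires $c=0$. Otherwise it requires $c=1$. Which case holds is fixed before $c$ is flipped, so $P_0$ continues with probability at most $1/2$. It then needs at most two further rounds in expectation. Hence $T_0\le3+\frac12\cdot4=5$, and Theorem 6.3 gives equality. ∎

For a single process, then, the optimum is exactly 5 accesses for the one-shot object and exactly 6 with a one-access reset. We leave open whether consecutive writes can bring both processes below 7 when reset takes one access.
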